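\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}
\newcommand{\pme}{\mathrel{{\pm}{=}}}
\newcommand{\mpe}{\mathrel{{\mp}{=}}}
\DeclareMathOperator{\rev}{rev}
\algrenewcommand\algorithmicensure{\textbf{Result:}}
\algnewcommand\ReadOnly{\item[\textbf{Read-only:}]}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Fast in-place polynomial remainder\\ without the logarithmic factor}
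\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the remainder of a polynomial $A$ of degree $m+n$ by a polynomial $B$
of degree $n\le m$, over a field, when the memory besides the arguments is a
constant number of field elements and pointers. Dumas and Grenet compute it in
$\bigO{\frac mn\M(n)\log n}$ operations, with an additional call stack and by
temporarily modifying $B$. They ask whether the factor $\log n$ can be removed
when the multiplication time $\M(n)$ is quasi-linear. We show that it can. Our
algorithm performs $R\pe A\bmod B$ in $\bigO{\frac mn\M(n)}$ operations, never
writes in $A$ or $B$, and has no call stack. One may take
$\M(n)=\Theta(n\log n\log\log n)$ over every field. One may also take the cost
of any in-place accumulating multiplication, or the size of any bilinear
multiplication circuits stored in read-only memory, under the usual regularity
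assumptions on $\M$.

The main step is to overwrite a truncated power series of length $n$ with its
product or its quotient by a read-only invertible series, in $\bigO{\M(n)}$
operations and constant extra space. This also removes the logarithmic factor
and the call stack from over-place Euclidean division, accumulating modular
multiplication and accumulating square Toeplitz-like matrix-vector products.
\end{abstract}

\tableofcontents

\section{Introduction}

Division of polynomials reduces to multiplication. If $\M(n)$ is the cost of a
product of length $n$, then Newton iteration divides two power series at
precision $n$ in $\bigO{\M(n)}$ operations. It also divides a polynomial $A$ of
degree $m+n$ by a polynomial $B$ of degree $n\le m$ in $\bigO{\frac mn\M(n)}$
operations~\cite[Chapter~9]{MCA}. These reductions store intermediate results
of linear size, whereas long division needs only a few registers. One would
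like to have the time of the former and the space of the latter.

This was achieved for FFT-based multiplication in~\cite{Roche,HR}, and for
other products in~\cite{GGR19}. Giorgi, Grenet and Roche~\cite{GGR20} then
treated power series and Euclidean division. These algorithms work in the part
of the output that has not been written yet. In particular, their Euclidean
division needs room for the quotient even if only the remainder is wanted.

Dumas and Grenet~\cite{DG} allow the inputs to be modified, as long as they are
restored. In this model they obtain fast accumulating products $C\pe AB$, and
from these a fast algorithm for the remainder alone. It uses $\bigO1$ extra
field elements, a call stack of $\bigO{\log n}$ pointers, and
$\bigO{\frac mn\M(n)\log n}$ operations. The factor $\log n$ vanishes if
$\M(n)=\Theta(n^{1+\epsilon})$ with $\epsilon>0$. Its removal for quasi-linear
$\M$ is the open problem stated in their conclusion, and we know of no later
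improvement. For the analogous operations on integers modulo $2^n$, recent
ancilla-free quantum circuits use $\bigO{n^{1+\epsilon}}$ gates~\cite{HSW}.

We solve this problem, and we also dispense with the call stack and the
mutable inputs. The following results hold over any field, for each of the
multiplication times of Section~\ref{ssec:notations}, with $\bigO1$ extra field
elements and $\bigO1$ pointers. Only the array that receives the result is ever
written.
\begin{itemize}
\item The accumulated remainder $R\pe A\bmod B$, and hence the plain remainder,
  costs $\bigO{(1+\frac mn)\M(n)}$ operations (Theorem~\ref{thm:rem}). This is
  our main result.
\item The over-place product $v\gets av\bmod X^n$ and, if $a(0)\ne0$, the
  over-place quotient $v\gets v/a\bmod X^n$ cost $\bigO{\M(n)}$ operations
  (Theorem~\ref{thm:series}).
\item Replacing $A$ by its quotient and remainder costs
  $\bigO{(1+\frac mn)\M(n)}$ operations, and so does $R\pe AC\bmod B$ for $A$
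  and $C$ of degree at most $m+n$ (Theorems~\ref{thm:euclid}
  and~\ref{thm:modmul}).
\item Over-place inversion of a power series costs $\bigO{\M(n)}$ operations.
  Accumulating the product of a vector by an $n\times n$ Toeplitz-like matrix
  with $\alpha$ pairs of generators costs $\bigO{\alpha\M(n)}$
  (Corollary~\ref{cor:more}).
\end{itemize}
These bounds are asymptotic, and the hidden constants are large.

The logarithmic factor in~\cite{DG} has a single origin. To multiply $v$ by $a$
over-place, both halves of $v$ must be multiplied by $a$, which gives
$T(n)=2T(n/2)+\bigO{\M(n)}$. We replace these two half-size multiplications by
$a$ with \emph{one} half-size multiplication by $a^2$. After $j$ such steps
there is a single problem of length $n/2^j$, with multiplier $a^{2^j}$. There
is no room to store this multiplier or its inverse. We show, however, that each
can be added to an array for the price of $\bigO{2^{2j/3}}$ products of length
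$n/2^j$. The costs of the successive steps then decrease geometrically.

The tools that we combine for this purpose are known. Computing in registers
with arbitrary contents goes back to Ben-Or and Cleve~\cite{BC} and underlies
catalytic computation~\cite{BCKLS}. The evaluation of a power with four
accesses to its argument is from~\cite{BCKLS}, and is stated for univariate
polynomials in~\cite[Lemma~3.1]{AFMSV}. The factorization of
$\operatorname{diag}(b,b^{-1})$ into elementary matrices is Whitehead's
lemma~\cite{Milnor}; Gidney~\cite{Gidney} uses it on occupied quantum
registers. The accumulating products that we need are assembled from the
transforms of~\cite{SS,Sch,Nus}, the technique of~\cite{DG}, and the catalytic
evaluation of circuits with one layer of products (see~\cite{MSW}).

Sections~\ref{ssec:model} and~\ref{ssec:notations} fix the model and the
notations. Section~\ref{sec:prod} is preparatory and provides the accumulating
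products. The core of the paper is Section~\ref{sec:pow}, on the powers
$a^{\pm2^j}$, together with Section~\ref{sec:over}, on over-place
multiplication and division. The remainder and the other applications follow in
Section~\ref{sec:rem}.

\subsection{Computational model}\label{ssec:model}

As in~\cite{DG}, the machine is an algebraic RAM over a field $\F$. Array cells
and \emph{algebraic registers} hold elements of $\F$, with the four field
operations and the test for zero. \emph{Pointer registers} hold integers of
$\bigO{\log N}$ bits, where $N$ is the total length of the arguments of the
main program. They support addition, subtraction, multiplication, integer
division and comparison. Costs count operations of both kinds.

We call an algorithm \emph{in-place} if it uses $\bigO1$ registers of each kind
besides its arguments. This is stricter than in~\cite{DG}, where a call stack
is also allowed. An algorithm is \emph{over-place} if its result replaces one
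of its arguments. An argument is \emph{read-only} for a procedure if this
procedure never writes in it.

An auxiliary procedure may \emph{borrow} an array. It receives this array as an
additional argument, must work whatever the array contains, and must restore it
before returning. Borrowed arrays and the array that receives the result are
disjoint from each other and from the remaining arguments. Our final algorithms
borrow nothing. A procedure for $w\pme g$ means two procedures, one for
$w\pe g$ and one for $w\me g$, with no other net effect on the arrays.

\begin{remark}\label{rk:stack}
A stack of $\bigO{\log N}$ bits fits in $\bigO1$ pointer registers. Pushing and
popping then take $\bigO1$ pointer operations. We use two recursive procedures,
and check for each that so few bits suffice to resume all the suspended calls.
\end{remark}

\subsection{Notations}\label{ssec:notations}

An array $v=(v_0,\dots,v_{n-1})$ of \emph{length} $n$ is identified with the
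polynomial $\sum_iv_iX^i$. We write $\rev(v)=(v_{n-1},\dots,v_0)$. For a
polynomial or a power series $f$, the \emph{window} $[f]_i^j$ is
$(f_i,\dots,f_{j-1})$, where missing coefficients are zero. Segments, reversals
and arithmetic progressions of cells of an array are again arrays, described by
$\bigO1$ pointers. The pointwise product is denoted by $\odot$.

A \emph{bilinear circuit} for the product $xy$ computes linear forms in $x$ and
linear forms in $y$, multiplies some of the former by some of the latter, and
obtains the coefficients of $xy$ as linear forms in these products. In each of
the three linear parts, a gate is a combination with constant coefficients of
at most two earlier values. The size is the total number of gates.

The multiplication time $\M$ takes positive integer values. We make the usual
assumptions that $\M(n)/n$ is non-decreasing and that $\M(kn)\le k^2\M(n)$. All
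our results hold in each of the following settings.
\begin{description}
\item[(M1)] $\M(n)=\Theta(n\log n\log\log n)$. Nothing is precomputed, and
  nothing is assumed about $\F$.
\item[(M2)] $\M(n)$ bounds the cost of an in-place algorithm for $w\pe uv$,
  with $u$ and $v$ of length $n$, which may modify and restore $u$ and $v$. The
  FFT-based algorithm of~\cite{DG} gives $\M(n)=\Theta(n\log n)$ when the
  required roots of unity are provided.
\item[(M3)] $\M(n)$ bounds the size of a bilinear circuit for products of
  length $n$, however much space its usual evaluation takes. The circuits and
  the values of $\M$ are part of the program. They are stored in read-only
  memory, as are the matrices of a bilinear formula in~\cite{DG}, and do not
  count as workspace.
\end{description}

\section{In-place products with accumulation}\label{sec:prod}

The aim of this section is Proposition~\ref{prop:prod}, which accumulates a
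window of a product of two read-only polynomials. A reader interested only in
setting (M2) can skip Section~\ref{ssec:kernels}, since
Proposition~\ref{prop:kernel} is immediate in that case.

\subsection{Linear accumulation in borrowed space}

A linear map can be applied to a vector that is never stored. It is enough to
apply it to a borrowed array before and after the vector is added to it.

\begin{lemma}\label{lem:diff}
Let $t$ and $w$ be disjoint arrays. Let $g$ be a vector and $L$ a linear map,
both independent of the contents of $t$ and $w$. Then $w\pme L(g)$ can be
performed, borrowing $t$, with two calls to a procedure for $t\pme g$ and two
calls to a procedure for $w\pme L(t)$.
\end{lemma}
\begin{proof}
Run $w\mpe L(t)$; $t\pe g$; $w\pme L(t)$; $t\me g$. If $t$ initially contains
$\tau$, then $w$ receives $\pm(L(\tau+g)-L(\tau))=\pm L(g)$.
\end{proof}

This lemma lets us use multiplication algorithms that expect their factors to
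be padded with zeros.

\begin{definition}
A \emph{kernel of order $s$} is an in-place procedure for $w\pme\Phi(u,v)$,
where $\Phi$ is a bilinear map with the following property. If $\bar x$ and
$\bar y$ consist of polynomials $x$ and $y$ of length $s$ followed by zeros,
then $\Phi(\bar x,\bar y)$ starts with the $2s-1$ coefficients of $xy$. The
kernel may modify and restore $u$ and $v$, and may borrow a fourth array. Its
\emph{width} is the total length of these arrays.
\end{definition}

\begin{lemma}\label{lem:window}
Suppose given a kernel of order $s$, width $W$ and cost $T$. Let $x$ and $y$ be
read-only, of length at most $s$, and let $0\le i<j\le2s-1$. Then
$c\pme[xy]_i^j$ can be performed in-place in $\bigO{T+s}$ operations, borrowing
$W$ cells. The factors are accessed only by $\bigO1$ instructions that add
$\pm x$ or $\pm y$ to a segment of the borrowed cells.
\end{lemma}
\begin{proof}
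Place the arrays of the kernel in the borrowed cells and apply
Lemma~\ref{lem:diff} three times. With $t=u$ and $L=\Phi(\cdot,v)$ we get
$w\pme\Phi(\bar x,v)$. With $t=v$ and $L=\Phi(\bar x,\cdot)$ we then get
$w\pme\Phi(\bar x,\bar y)$. Finally we take $t=w$, the target $c$, and
$L(w)=[w]_i^j$. The kernel is called eight times.
\end{proof}

\subsection{Kernels of linear width}\label{ssec:kernels}

Let $q=3$ if $\F$ has characteristic $2$, and $q=2$ otherwise. Let
$K=\F[\zeta]/(1+\zeta+\dots+\zeta^{q-1})$. In this ring $\zeta^q=1$ and $q$ is
a unit. So is $1-\zeta$, since $\prod_{0<i<q}(1-\zeta^i)=q$. For $n$ a power of
$q$, let
\[S_n=K[X]/(X^n-\zeta).\]
An element of $S_n$ is stored as $q-1$ polynomials of length $n$ over $\F$, its
coordinates on $1,\dots,\zeta^{q-2}$, in this order. We first check that one
level of the algorithms of Sch\"onhage, Strassen and
Nussbaumer~\cite{SS,Sch,Nus} can be run in-place.

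\begin{lemma}\label{lem:split}
Let $n=mr$, where $q\le r\le m$ are powers of $q$. The accumulation $w\pme uv$
in $S_n$ reduces to $2r$ accumulations in $S_m$, each on the cells of $u,v,w$
with index in one class modulo $r$. The other steps are in-place and cost
$\bigO{n\log r}$, and $u$ and $v$ are restored.
\end{lemma}
\begin{proof}
Let $Y=X^r$ and $D=K[Y]/(Y^m-\zeta)$, a copy of $S_m$. Then
$S_n=D[X]/(X^r-Y)$. We view $u,v,w$ as polynomials of length $r$ over $D$, each
coefficient occupying one class of indices modulo $r$. Write $uv=P_0+X^rP_1$ in
$D[X]$, with $P_0$ and $P_1$ of length $r$. The product in $S_n$ is
\[
P_0+YP_1=\lambda_0(P_0+P_1)+\lambda_1(P_0+\zeta P_1),\qquad
\lambda_0=\frac{Y-\zeta}{1-\zeta},\quad\lambda_1=\frac{1-Y}{1-\zeta}.
\]
Let $\theta=Y^{m/r}$, so that $\theta^r=\zeta$. For $\delta\in\{0,1\}$, let
$E_\delta$ be the evaluation at the points $\theta^{\delta+qi}$, $0\le i<r$.
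The $r$th power of each point is $\zeta^\delta$, whence
\[
E_\delta(\lambda_\delta u)\odot E_\delta(v)
=E_\delta\bigl(\lambda_\delta(P_0+\zeta^\delta P_1)\bigr).
\]
For $\delta=0,1$ we therefore multiply $u$ by $\lambda_\delta$, apply
$E_\delta$ to $u,v,w$, perform $w\pme u\odot v$ in $D^r$, apply $E_\delta^{-1}$
to $u,v,w$, and divide $u$ by $\lambda_\delta$. It remains to see that these
linear maps are invertible and can be applied in-place.

The map $E_\delta$ is a scaling by powers of $\theta^\delta$, followed by the
iterative radix-$q$ FFT for the root $\theta^q$. We leave the values in
digit-reversed order. This makes $\bigO{r\log r}$ steps of two kinds. The first
is the product of a coefficient by a power of $Y$. It is a cyclic rotation,
done by three reversals, with scalings by powers of $\zeta$. The second applies
to $q$ coefficients the matrix $(\zeta^{ij})_{0\le i,j<q}$, whose inverse is
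$q^{-1}(\zeta^{-ij})$. Each step and its inverse is in-place and costs
$\bigO m$.

Finally, let $\xi\in\{1,\zeta\}$ and $d'=(Y-\xi)d$ in $D$. As $\xi^m=1$, we
have
\[
d'_0=\zeta d_{m-1}-\xi d_0,\qquad d'_i=d_{i-1}-\xi d_i\quad(0<i<m),\qquad
\sum_{i<m}d'_i\xi^i=(\zeta-1)d_{m-1}.
\]
One pass thus replaces $d$ by $d'$. Conversely, one pass over $d'$ yields
$d_{m-1}$, and a second pass recovers $d$ by decreasing indices. Hence
multiplying $u$ by $\lambda_\delta^{\pm1}$ is in-place and costs $\bigO n$.
\end{proof}

\begin{proposition}\label{prop:kernel}
In each setting there is an integer constant $\kappa\ge1$ such that, for every
$s$, there is a kernel of order $s$, width at most $\kappa s$ and cost
$\bigO{\M(s)}$.
\end{proposition}
\begin{proof}
In setting (M2) the given algorithm is such a kernel; to subtract, negate $w$
before and after the call. In the other settings, let $n$ be the least power of
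$q$ with $n\ge\max(2s,q^2)$, and let $\Phi$ be the product of $S_n$. It
suffices to perform $w\pme uv$ in $S_n$ in $\bigO{\M(n)}$ operations, borrowing
$\bigO n$ cells.

\emph{Setting (M1).} For $n=q^e$, apply Lemma~\ref{lem:split} recursively with
$m=q^{\lceil e/2\rceil}$, and use the classical product when $e=1$. If the cost
is $q^e\tau(e)$, then $\tau(e)\le2\tau(\lceil e/2\rceil)+\bigO e$. So
$\tau(e)=\bigO{e\log e}$, as required. A call works on an arithmetic
progression of indices. The offset, stride and length of the caller can be
recovered from those of the callee, the current class modulo $r$ and the parity
of $e$. With $\delta$, these are $\bigO e$ bits to save. Their total over all
levels is $\bigO{\log n}$, and Remark~\ref{rk:stack} applies.

\emph{Setting (M3).} We first turn the circuit for length $m$ into a kernel of
order $m$ whose width and cost are $\bigO{\M(m)}$. Take three arrays
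$u',v',w'$, one for each linear part, with one cell per input and per gate of
this part. The inputs of the first two parts come first in $u'$ and $v'$. After
adding copy gates, the outputs are distinct gates, and they come first in $w'$.

For $k=1,2,3$, let $\Lambda_k$ be the linear map that scans the gates of the
$k$th part in order, and \emph{adds} to the cell of each gate the prescribed
combination of the cells of its predecessors. The reverse scan with
subtractions inverts it. If the cells of the gates are initially zero, then
$\Lambda_k$ evaluates the $k$th part. Let $P(u',v')$ be the vector whose entry
at each input of the third part is the prescribed product of a cell of $u'$ by
a cell of $v'$, and whose other entries are zero. Then
$\Lambda_3P(\Lambda_1u',\Lambda_2v')$ is bilinear and has the property required
of a kernel. To accumulate it, apply $\Lambda_1,\Lambda_2,\Lambda_3^{-1}$ to
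$u',v',w'$, perform $w'\pme P(u',v')$, and apply
$\Lambda_1^{-1},\Lambda_2^{-1},\Lambda_3$.

An accumulation in $S_m$ consists of $\bigO1$ accumulations of windows
$\pm[xy]_0^m$ and $\pm[xy]_m^{2m-1}$, where $x$ and $y$ are coordinates of the
factors. By Lemma~\ref{lem:window}, it costs $\bigO{\M(m)}$ and borrows
$\bigO{\M(m)}$ cells.

Now let $r$ be the largest power of $q$ such that $r\le q\M(n)/n$ and
$r^2\le n$, and let $m=n/r$. Then $q\le r\le m$, and we apply
Lemma~\ref{lem:split} once. The cost is $\bigO{n\log r+r\M(m)}=\bigO{\M(n)}$.
By maximality of $r$, either $r>\M(n)/n$ and then $\M(m)\le\M(n)/r<n$, or
$q^2r^2>n$ and then $\M(m)\le m^2\M(1)<q^2n\M(1)$. In both cases only
$\bigO n$ cells are borrowed.
\end{proof}

\subsection{Products with read-only factors}

While a short segment of the result is being updated, the rest of the result
can be borrowed.

\begin{proposition}\label{prop:prod}
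Let $c$ have length $n$, and let $x$ and $y$ be read-only, of length $\bigO n$.
For any $i\ge0$, the accumulation $c\pme[xy]_i^{i+n}$ can be performed in-place
in $\bigO{\M(n)}$ operations, borrowing nothing. If $n\ge2\kappa+2$, the
factors are accessed only by $\bigO1$ instructions, each adding or subtracting
a segment of $x$ or $y$ of length at most $n/4$ to a segment of $c$.
\end{proposition}
\begin{proof}
If $n<2\kappa+2$, use the classical algorithm. Otherwise let
$s=\lfloor n/(2\kappa+2)\rfloor\le n/4$, and cut $x$ and $y$ into $\bigO1$
segments of length at most $s$. Each pair of segments contributes a window of
its product to a segment of $c$ of length less than $2s$, possibly empty. On
one side of this segment there are at least $(n-2s)/2\ge\kappa s$ cells of $c$.
We borrow them and apply Lemma~\ref{lem:window} with the kernel of
Proposition~\ref{prop:kernel}.
\end{proof}

\section{In-place powers of a series with accumulation}\label{sec:pow}

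In this section $a$ is a read-only power series with $a(0)\ne0$. A \emph{block}
is an array of length $m$, viewed as an element of $\F[X]/(X^m)$. We want to
add $a^{2^j}$ or $a^{-2^j}$ to a block with substantially fewer than $2^j$
products, in borrowed space only.

\subsection{Polynomial expressions with four calls}

\begin{lemma}\label{lem:fixed}
Fix $f\in\Z[Z_1,\dots,Z_k]$. For read-only blocks $x_1,\dots,x_k$, the
accumulation $w\pme f(x_1,\dots,x_k)$ can be performed in-place in
$\bigO{\M(m)}$ operations, borrowing $\bigO1$ blocks. The constants depend
on~$f$.
\end{lemma}
\begin{proof}
Since $f$ is a fixed sum of monomials with signs, it is enough to treat one
monomial. We use induction on its degree, the degrees $0$ and $1$ being clear.
For a monomial $x_ig$, apply Lemma~\ref{lem:diff} with a new borrowed block $t$
and $L(t)=x_it\bmod X^m$. The accumulation of $L(t)$ is given by
Proposition~\ref{prop:prod}.
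\end{proof}

Suppose now that one argument $g$ is not stored, and that we only have a
procedure for $t\pme g$. The method of~\cite{BCKLS,AFMSV} calls this procedure
four times, whatever the degree of $f$. We need it for blocks, with
coefficients that depend on $a$. For a fixed $f\in\Z[U,Z]$, define
$f_0,\dots,f_d\in\Z[U,T]$ by
\begin{equation}\label{eq:shift}
f(U,Z-T)=\sum_{i=0}^d f_i(U,T)\,Z^i.
\end{equation}

\begin{algorithm}[!ht]
\caption{Accumulation of a polynomial expression with four calls.}\label{alg:four}
\begin{algorithmic}[1]
\Require A block $w$; borrowed blocks $t,u_0,\dots,u_d$; a procedure for
  $t\pme g$, where $g$ depends only on $a$.
\ReadOnly $a$.
\Ensure $w\pme f(a,g)\bmod X^m$.
\State $u_i\pe f_i(a,t)$ for $0\le i\le d$;\label{lin:uplus}
\State $t\pe g$;\quad $w\pme\sum_iu_it^i$;\quad $t\me g$;\label{lin:wplus}
\State $u_i\me f_i(a,t)$ for $0\le i\le d$;\label{lin:uminus}
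\State $t\pe g$;\quad $w\mpe\sum_iu_it^i$;\quad $t\me g$.\label{lin:wminus}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:four}
Algorithm~\ref{alg:four} is correct. Apart from its four calls to $t\pme g$, it
is in-place, costs $\bigO{\M(m)}$ and borrows $\bigO1$ blocks. These four calls
may borrow $w$ and all the borrowed blocks other than $t$.
\end{lemma}
\begin{proof}
Let $\tau$ be the initial content of $t$. It is also its content at
lines~\ref{lin:uplus} and~\ref{lin:uminus} and at the end, so $t$ and the $u_i$
are restored. By~\eqref{eq:shift}, the sums at lines~\ref{lin:wplus}
and~\ref{lin:wminus} differ by
\[\sum_if_i(a,\tau)(\tau+g)^i=f(a,(\tau+g)-\tau)=f(a,g).\]
The updates of $w$ and of the $u_i$ are done by Lemma~\ref{lem:fixed}, with
$\bigO1$ further borrowed blocks. The last claim holds because a call restores
what it borrows.
\end{proof}

\subsection{Inverses and repeated squares}

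With four calls we can multiply an exponent by $8$. We can also multiply the
precision of an inverse by $8$, by means of the Newton iteration of order $8$:
\begin{equation}\label{eq:newton}
\nu(U,Z)=Z\sum_{i=0}^7(1-UZ)^i,\qquad 1-U\nu(U,Z)=(1-UZ)^8.
\end{equation}
Algorithm~\ref{alg:pow} uses both. In each case, what matters is that $4<8$.

\begin{algorithm}[!ht]
\caption{In-place accumulation of a power of a series.}\label{alg:pow}
\begin{algorithmic}[1]
\Require $w$ of length $m$, a power of two; $\varepsilon\in\{1,-1\}$; $j\ge0$.
\ReadOnly $a$, with $a(0)\neq0$.
\Ensure $w\pme a^{\varepsilon2^j}\bmod X^m$.
\If{$j>0$}
  \State Let $h=\min(j,3)$;
  \State Run Algorithm~\ref{alg:four} with $f=Z^{2^h}$,
    $g=a^{\varepsilon2^{j-h}}\bmod X^m$; \Comment{4 recursive calls}
\ElsIf{$\varepsilon=1$}
  \State $w\pme[a]_0^m$;
\ElsIf{$m=1$}
  \State $w\pme1/a(0)$;
\Else
  \State Let $m'=\lceil m/8\rceil$;
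  \State Run Algorithm~\ref{alg:four} with $f=\nu$, $g=a^{-1}\bmod X^{m'}$.
    \Comment{4 recursive calls on $[t]_0^{m'}$}
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:pow}
Algorithm~\ref{alg:pow} is correct and requires $\bigO{2^{2j/3}\M(m)}$
operations. It borrows $\bigO m$ cells, and it is in-place if $2^j\le N$. The
constants do not depend on $j$.
\end{proposition}
\begin{proof}
Correctness follows by induction from Lemma~\ref{lem:four}. In the last branch
$X^{m'}$ divides $1-ag$ and $8m'\ge m$, so that
$\nu(a,g)\equiv a^{-1}\bmod X^m$ by~\eqref{eq:newton}.

Let $T_j(m)$ be the cost. We have
$T_0(m)\le4T_0(\lceil m/8\rceil)+\bigO{\M(m)}$ for $m>1$. The calls at depth
$d$ with precision $m/8^d>1$ cost $\bigO{4^d\M(m/8^d)}=\bigO{2^{-d}\M(m)}$ in
total, their own recursive calls excluded. There are $\bigO{m^{2/3}}$ calls at
precision $1$. Hence $T_0(m)=\bigO{\M(m)}$. For $j>0$ we have
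$T_j(m)\le4T_{\max(j-3,0)}(m)+\bigO{\M(m)}$, whence
$T_j(m)=\bigO{4^{\lceil j/3\rceil}\M(m)}$.

Only the four polynomials $Z^2$, $Z^4$, $Z^8$ and $\nu$ occur. So there is a
constant $\beta$ such that Algorithm~\ref{alg:four} needs at most $\beta$
blocks besides $w$ and $t$. The same $\beta+2$ blocks serve at every depth.
Indeed, a recursive call exchanges the roles of $w$ and $t$ and borrows the
same $\beta$ blocks, as Lemma~\ref{lem:four} permits. When the precision
decreases, it uses a prefix of each block.

To resume a suspended call, we need its sign, which of its four calls is in
progress, and the amounts, at most $3$, by which it decreased $j$ and
$\log_2m$. This is $\bigO1$ bits per level, for $\bigO{1+j+\log m}$ levels, so
Remark~\ref{rk:stack} applies. Each use of Lemma~\ref{lem:fixed} ends before
the next recursive call starts. All these uses thus share the same $\bigO1$
registers.
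\end{proof}

\section{Fast over-place power series multiplication and division}\label{sec:over}

We now compute $v\gets a^\varepsilon v\bmod X^n$, for $a(0)\ne0$ and
$\varepsilon=\pm1$. In matrix terms, these are the product by a triangular
Toeplitz matrix and the solution of a triangular Toeplitz system. We first
borrow $\bigO n$ cells, and then show how to find them inside $v$.

\subsection{Trading two half-size products for one}

Let $x$ and $z$ have length $m$, and let $b$ be an invertible series. Modulo
$X^m$, the sequence
\begin{equation}\label{eq:whitehead}
z\pe bx;\qquad x\me b^{-1}z;\qquad z\pe bx;\qquad(x,z)\gets(z,-x)
\end{equation}
takes the pair $(x,z)$ successively to $(x,z+bx)$, $(-b^{-1}z,z+bx)$,
$(-b^{-1}z,bx)$ and $(bx,b^{-1}z)$. This is Whitehead's lemma. It multiplies
$x$ by $b$ over-place, with the side effect of dividing $z$ by $b$.
Algorithm~\ref{alg:transfer} uses \emph{the same} $z$ for both halves of $v$,
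so that a single product by $b^2$ will cancel both side effects.

\begin{algorithm}[!ht]
\caption{Over-place product with a half-size side effect.}\label{alg:transfer}
\begin{algorithmic}[1]
\Require $v=x+X^my$ and $z$, with $x,y,z$ of length $m$, a power of two;
  $\varepsilon=\pm1$; $j\ge0$.
\ReadOnly $a$, with $a(0)\ne0$. We write $b=a^{\varepsilon2^j}$; this series is
  not stored.
\Ensure $v\gets bv\bmod X^{2m}$ and $z\gets b^{-2}z\bmod X^m$.
\State $(y,z)\gets(by,b^{-1}z)\bmod X^m$; \Comment{by~\eqref{eq:whitehead}}
\State $y\pe[bx]_m^{2m}$;
\State $(x,z)\gets(bx,b^{-1}z)\bmod X^m$. \Comment{by~\eqref{eq:whitehead}}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:transfer}
Algorithm~\ref{alg:transfer} is correct and requires $\bigO{2^{2j/3}\M(2m)}$
operations. It borrows $\bigO m$ cells, and it is in-place if $2^j\le N$.
\end{lemma}
\begin{proof}
The array $z$ is divided twice by $b$, and
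\[bv\bmod X^{2m}=[bx]_0^m+X^m\bigl([by]_0^m+[bx]_m^{2m}\bigr).\]
This proves correctness. Besides swaps and negations, there are seven
accumulations $c\pme[b^{\pm1}c']_i^{i+m}$, where $c$ and $c'$ are distinct
arrays among $x,y,z$ and $i\in\{0,m\}$. For each of them we apply
Lemma~\ref{lem:diff} with a borrowed $t$ of length $2m$,
$g=b^{\pm1}\bmod X^{2m}$ and $L(t)=[tc']_i^{i+m}$. The two procedures that it
needs are given by Propositions~\ref{prop:pow} and~\ref{prop:prod}.
\end{proof}

\subsection{Power of two lengths, with borrowed space}

Repairing $z$ is a problem of the same kind, with half the length and twice the
exponent. Algorithm~\ref{alg:chain} repeats this until the length is $1$.

\begin{algorithm}[!ht]
\caption{Over-place product or quotient with borrowed space.}\label{alg:chain}
\begin{algorithmic}[1]
\Require $v$ of length $n=2^p$; $\varepsilon=\pm1$; borrowed arrays $z^{(j)}$
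  of length $n/2^j$, for $1\le j\le p$.
\ReadOnly $a$, with $a(0)\ne0$.
\Ensure $v\gets a^\varepsilon v\bmod X^n$.
\State Let $z^{(0)}$ denote the array $v$;
\For{$j=0$ \textbf{to} $p-1$}
  \State Run Algorithm~\ref{alg:transfer} on $z^{(j)}$ and $z^{(j+1)}$, with
    $b=a^{\varepsilon2^j}$;
\EndFor
\State $z^{(p)}\gets a(0)^{\varepsilon2^p}z^{(p)}$.\label{lin:scalar}
  \Comment{$p$ squarings in a register}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:chain}
Algorithm~\ref{alg:chain} is correct, in-place, and requires $\bigO{\M(n)}$
operations. It borrows at most $\gamma n$ cells, for an integer constant
$\gamma\ge1$.
\end{proposition}
\begin{proof}
Every $z^{(j)}$ is multiplied by $a^{\varepsilon2^j}$ modulo $X^{n/2^j}$, in
iteration $j$ if $j<p$ and at line~\ref{lin:scalar} if $j=p$. If $j\ge1$, it
was multiplied before, in iteration $j-1$, by
$(a^{\varepsilon2^{j-1}})^{-2}=a^{-\varepsilon2^j}$. So $v$ is multiplied by
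$a^\varepsilon$ and all the other $z^{(j)}$ are restored.

The borrowed $z^{(j)}$ occupy $n-1$ cells, and the calls to
Algorithm~\ref{alg:transfer} share $\bigO n$ further borrowed cells. These
calls are in-place since $2^j\le n\le N$. By Lemma~\ref{lem:transfer}, their
total cost is at most a constant times
\[
\sum_{j=0}^{p-1}2^{2j/3}\,\M(n/2^j)\le\M(n)\sum_{j\ge0}2^{-j/3}<5\,\M(n).
\qedhere
\]
\end{proof}

\subsection{Arbitrary lengths, without borrowed space}

Algorithm~\ref{alg:series} completes a constant fraction of $v$ while borrowing
the rest, and then continues with the rest. It starts from the high end for a
product and from the low end for a quotient.

\begin{algorithm}[!ht]
\caption{Over-place power series product or quotient.}\label{alg:series}
\begin{algorithmic}[1]
\Require $v$ of length $n$; $\varepsilon=\pm1$.
\ReadOnly $a$, with $a(0)\ne0$.
\Ensure $v\gets a^\varepsilon v\bmod X^n$.
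\State Let $u$ denote the array $v$;
\While{the length $\ell$ of $u$ exceeds $\gamma$}
  \State Let $s$ be the largest power of two such that $(\gamma+1)s\le\ell$;
  \If{$\varepsilon=1$}
    \State Split $u=x+X^{\ell-s}y$, with $x$ of length $\ell-s$;
    \State $y\gets ay\bmod X^s$;
      \Comment{Algorithm~\ref{alg:chain}, borrowing $x$}
    \State $y\pe[ax]_{\ell-s}^{\ell}$; \Comment{Proposition~\ref{prop:prod}}
    \State Let $u$ denote the array $x$;
  \Else
    \State Split $u=x+X^sy$, with $x$ of length $s$;
    \State $x\gets x/a\bmod X^s$;
      \Comment{Algorithm~\ref{alg:chain}, borrowing $y$}
    \State $y\me[ax]_s^{\ell}$; \Comment{Proposition~\ref{prop:prod}}
    \State Let $u$ denote the array $y$;
  \EndIf
\EndWhile
\State Treat $u$ by the classical algorithm. \Comment{constant length}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:series}
Let $v$ have length $n$ and let $a$ be read-only. The product
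$v\gets av\bmod X^n$ and, if $a(0)\ne0$, the quotient $v\gets v/a\bmod X^n$ can
be computed in-place in $\bigO{\M(n)}$ operations.
\end{theorem}
\begin{proof}
Suppose that $a(0)\ne0$, and use Algorithm~\ref{alg:series}. For the product,
\[
au\bmod X^\ell=[ax]_0^{\ell-s}
+X^{\ell-s}\bigl([ay]_0^s+[ax]_{\ell-s}^\ell\bigr).
\]
For the quotient, let $x'=x/a\bmod X^s$. Then
$u-ax'\equiv X^s(y-[ax']_s^\ell)\bmod X^\ell$, so that
\[
u/a\bmod X^\ell=x'+X^s\bigl((y-[ax']_s^\ell)/a\bmod X^{\ell-s}\bigr).
\]
In both cases an iteration gives $s$ cells their final value, and leaves the
same problem on the other $\ell-s$ cells. Since $\ell-s\ge\gamma s$, there are
enough cells to borrow.

An iteration reads only $[a]_0^\ell$, and $s>\ell/(2\gamma+2)$. So the factors
passed to Proposition~\ref{prop:prod} are longer than the target by at most a
constant factor, and the iteration costs $\bigO{\M(\ell)}$. The successive
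values of $\ell$ decrease geometrically, and $\M(\ell)\le\ell\,\M(n)/n$. The
total cost is therefore $\bigO{\M(n)}$.

There remains the product when $a(0)=0$. If $X^n$ divides $a$, we clear $v$.
Otherwise $a=X^ea'$ with $e<n$ and $a'(0)\ne0$. We multiply $v$ by $a'$, which
is a segment of $a$, and shift the result by $e$ cells.
\end{proof}

\section{Fast in-place remainder and its applications}\label{sec:rem}

From now on $B$ has degree $n\ge1$ and is stored in an array of length $n+1$,
and $m\ge0$. The series $\rev(B)$ is invertible, and is obtained by reading $B$
backwards. We use the classical formulae~\cite[\S~9.1]{MCA} for the division of
a polynomial $D$ of length $n+s$ by $B$. The quotient $Q$, of length $s$, and
the remainder satisfy
\begin{equation}\label{eq:division}
\rev(Q)=\rev\bigl([D]_n^{n+s}\bigr)/\rev(B)\bmod X^s,\qquad
D\bmod B=[D]_0^n-[BQ]_0^n.
\end{equation}

\subsection{Accumulating remainder with read-only inputs}

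For $R$ of length $n$, let $\sigma(R)=X^nR\bmod B$. By~\eqref{eq:division}, the
following steps replace $R$ by $\sigma(R)$:
\begin{equation}\label{eq:sigma}
R\gets\rev(R);\quad R\gets R/\rev(B)\bmod X^n;\quad R\gets-\rev(R);\quad
R\gets BR\bmod X^n.
\end{equation}
The in-place remainder of~\cite{DG} is Horner's rule for $\sigma$. Its
accumulating variant works inside $A$. To leave $A$ untouched, we note that
each step of~\eqref{eq:sigma} is invertible when $B(0)\ne0$. We can then cancel
in advance the effect of Horner's rule on the initial content of $R$.

\begin{algorithm}[!ht]
\caption{In-place accumulating remainder.}\label{alg:rem}
\begin{algorithmic}[1]
\Require $R$ of length $n$; $A$ of length $m+n+1$; $B$ of degree $n$, with
  $B(0)\ne0$.
\ReadOnly $A$, $B$.
\Ensure $R\pe A\bmod B$.
\State Let $k=1+\lfloor m/n\rfloor$ and $A_i=[A]_{in}^{(i+1)n}$ for
  $0\le i\le k$;
\State Repeat $k$ times $R\gets\sigma^{-1}(R)$;
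  \Comment{inverse of~\eqref{eq:sigma}, Theorem~\ref{thm:series}}
\State $R\pe A_k$;
\For{$i=k-1$ \textbf{down to} $0$}
  \State $R\gets\sigma(R)$;\quad $R\pe A_i$.
    \Comment{\eqref{eq:sigma}, Theorem~\ref{thm:series}}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rem}
Let $\F$ be a field and let $\M$ be as in (M1), (M2) or (M3). Let $A$ of degree
at most $m+n$ and $B$ of degree $n\ge1$ be read-only, with $m\ge0$. Then
$R\pe A\bmod B$ can be computed in $\bigO{(1+\frac mn)\M(n)}$ operations, using
only the $n$ cells of $R$, $\bigO1$ algebraic registers and $\bigO1$ pointer
registers.
\end{theorem}
\begin{proof}
If $B(0)\ne0$, we use Algorithm~\ref{alg:rem}. Let $\rho$ be the initial
content of $R$. Since $\sigma$ is linear, the final content is
\[
\sigma^k(\sigma^{-k}(\rho))+\sum_{i=0}^k\sigma^i(A_i)
=\rho+\Bigl(\sum_{i=0}^kA_iX^{in}\bmod B\Bigr)=\rho+(A\bmod B).
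\]
By Theorem~\ref{thm:series}, each of the $2k$ applications of $\sigma^{\pm1}$
is in-place, only reads $B$, and costs $\bigO{\M(n)}$.

In general, write $B=X^eB'$ with $B'(0)\ne0$, and $A=[A]_0^e+X^eA'$. Then
\[A\bmod B=[A]_0^e+X^e\,(A'\bmod B').\]
We add $[A]_0^e$ to the first $e$ cells of $R$. If $n'=n-e$ is positive, we run
Algorithm~\ref{alg:rem} on the other cells with $A'$ and $B'$. As
$\deg A'\le m+n'$, this costs $\bigO{(m+n')\M(n')/n'}$, which is
$\bigO{(m+n)\M(n)/n}$.
\end{proof}

Clearing $R$ beforehand gives $R\gets A\bmod B$. Negating $R$ before and after
the call gives $R\me A\bmod B$. Table~\ref{tab:rem} compares
Theorem~\ref{thm:rem} with the algorithms of~\cite{DG}.

\begin{table}[!ht]\centering\small
\caption{Reduced-memory algorithms for the remainder, for $m\ge n$ and
quasi-linear $\M$.}\label{tab:rem}
\begin{tabular}{lccccc}
\toprule
Algorithm & \multicolumn{2}{c}{Registers} & Mutable & Accumulation & Cost\\
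 & Algebraic & Pointer & inputs & & \\
\midrule
\cite{DG}, small space & \multicolumn{2}{c}{$\bigO n$} & none & no
  & $\bigO{\frac mn\M(n)}$\\[2pt]
\cite{DG}, IPER & $\bigO1$ & $\bigO{\log n}$ & $B$ & no
  & $\bigO{\frac mn\M(n)\log n}$\\[2pt]
\cite{DG}, APER & $\bigO1$ & $\bigO{\log n}$ & $A$, $B$ & yes
  & $\bigO{\frac mn\M(n)\log n}$\\[2pt]
Theorem~\ref{thm:rem} & $\bigO1$ & $\bigO1$ & none & yes
  & $\bigO{\frac mn\M(n)}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
If $P$ and $Q$ are non-zero and $\deg(PQ)<n$, then $PQ=X^nQ\bmod(X^n-P)$. For
$m=n$, a remainder in $o(\M(n))$ operations, even with unlimited space, would
thus give a multiplication in $o(\M(n))+\bigO n$ operations.
\end{remark}

\subsection{Over-place Euclidean division}

The over-place division of~\cite{DG} is long division by blocks. With
Theorem~\ref{thm:series} and Proposition~\ref{prop:prod} as its subroutines, it
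gives the following result.

\begin{theorem}\label{thm:euclid}
Let $A$ have length $m+n+1$, and let $B$ of degree $n$ be read-only. An
in-place algorithm replaces $A$ by its remainder followed by its quotient, in
$\bigO{(1+\frac mn)\M(n)}$ operations. The inverse transformation has the same
bounds.
\end{theorem}
\begin{proof}
Let $\ell$ be the length of the current dividend, which occupies the first
cells of $A$. Initially $\ell=m+n+1$. While $\ell>n$, let $s=\min(n,\ell-n)$,
let $H$ be the top $s$ cells of the dividend, and let $G$ be the $n$ cells
below them. Perform
\[
H\gets\rev\bigl(\rev(H)/\rev(B)\bmod X^s\bigr);\qquad G\me[BH]_0^n;\qquad
\ell\gets\ell-s.
\]
By~\eqref{eq:division}, $H$ and $G$ now hold the quotient and the remainder of
the former $G+X^nH$ by $B$. So $H$ holds the next $s$ coefficients of the
quotient of $A$, and the cells below it hold the new dividend. There are
$\lceil(m+1)/n\rceil$ iterations, each in-place and of cost $\bigO{\M(n)}$. To
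recover $A$, take the iterations in the opposite order. Each is undone by
$G\pe[BH]_0^n$, followed by a multiplication of $\rev(H)$ by $\rev(B)$ modulo
$X^s$.
\end{proof}

\subsection{Modular multiplication and further operations}

The remaining operations follow from a composition rule. Fix an array $R$ of
length $n$ and some read-only data. Say that a vector $g\in\F^n$, determined by
these data, is \emph{available at cost $T$} if $R\pme g$ can be performed
in-place in $T$ operations, writing in no array other than $R$. A read-only
array of length $n$ is available at cost $\bigO n$.

\begin{lemma}\label{lem:closure}
Let $g$ and $h$ be available at cost $T$, let $a$ be read-only with $a(0)\ne0$,
and let $i\ge0$. Then $\rev(g)$, $g/a\bmod X^n$ and $[gh]_i^{i+n}$ are
available at cost $\bigO{T+\M(n)}$.
\end{lemma}
\begin{proof}
For $\rev(g)$, reverse $R$ before and after $R\pme g$. For $g/a$, run
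$R\gets aR$; $R\pme g$; $R\gets R/a$, modulo $X^n$, by
Theorem~\ref{thm:series}.

Consider the product. If $n<2\kappa+2$, we can compute $g$ and $h$ in
registers. Otherwise, by Proposition~\ref{prop:prod}, it suffices to simulate
an instruction $R_I\pme g_J$, and likewise for $h$. Here $I$ and $J$ are
intervals of indices of the same length, at most $n/4$. If they are disjoint,
run
\[R_I\mpe R_J;\qquad R\pe g;\qquad R_I\pme R_J;\qquad R\me g.\]
The only net effect is $R_I\pme g_J$. If they meet, their union is an interval
of fewer than $n/2$ indices. On one side of it there is an interval $H$ of the
same length as $I$. The disjoint case provides $R_H\pme g_J$. We conclude by
Lemma~\ref{lem:diff}, with $t=R_H$, $w=R_I$ and $L$ the identity.
\end{proof}

\begin{theorem}\label{thm:modmul}
Let $A$ and $C$ of degree at most $m+n$, and $B$ of degree $n$, be read-only.
Then $R\pe AC\bmod B$ can be computed in-place in $\bigO{(1+\frac mn)\M(n)}$
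operations.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:rem}, $g=A\bmod B$ and $h=C\bmod B$ are available at the
announced cost. Let $D=gh$, viewed with length $2n$, and let $Q$ be its
quotient by $B$. Lemma~\ref{lem:closure} and~\eqref{eq:division} show in turn
that $[D]_0^n$, $[D]_n^{2n}$, $Q$ and
$[BQ]_0^n=\bigl[[B]_0^n\,Q\bigr]_0^n$ are available. The lemma is used a
constant number of times, so the cost and the number of registers change by a
constant factor. Finally $AC\bmod B=[D]_0^n-[BQ]_0^n$.
\end{proof}

For $m=0$, this gives an in-place accumulating product in $\F[X]/(B)$, for
instance in an extension of a finite field, in $\bigO{\M(n)}$ operations. For
the last statement, let $L(g)$ be the $n\times n$ lower triangular Toeplitz
matrix with first column $g$.

\begin{corollary}\label{cor:more}
The following operations can be performed in-place.
\begin{enumerate}
\item The Toeplitz-like accumulation
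  $c\pe\sum_{i=1}^\alpha L(g_i)L(h_i)^{\intercal}\,b$, for read-only
  $g_i,h_i,b\in\F^n$, in $\bigO{\alpha\M(n)}$ operations.
\item The inversion $a\gets1/a\bmod X^n$, for $a$ of length $n$ with
  $a(0)\ne0$, in $\bigO{\M(n)}$ operations.
\end{enumerate}
\end{corollary}
\begin{proof}
We have
$L(g)L(h)^\intercal b=\bigl[g\cdot\rev([h\cdot\rev(b)]_0^n)\bigr]_0^n$. By
Lemma~\ref{lem:closure}, each of the $\alpha$ terms is available on $c$ at cost
$\bigO{\M(n)}$.

For the inversion, let $n\ge2$ and $k=\lceil n/2\rceil$, and write $a=x+X^ky$
with $x$ of length $k$. If $n$ is odd, extend $y$ to length $k$ with one
register set to zero. Let $g=1/x\bmod X^k$ and $E=[yg]_0^k+[xg]_k^{2k}$. Modulo
$X^{2k}$ we have $ag\equiv1+X^kE$, and thus $1/a\equiv g-X^kgE$. So the steps
\[y\gets y/x\bmod X^k;\qquad y\pe[xg]_k^{2k};\qquad y\gets-y/x\bmod X^k\]
put the upper part of $1/a$ in $y$. They only read $x$. They cost
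$\bigO{\M(k)}$, by Theorem~\ref{thm:series} and by Lemma~\ref{lem:closure}
applied to the array $y$. We then release the extra register and repeat on $x$,
until a single scalar is left to invert. The lengths decrease geometrically, so
the total cost is $\bigO{\M(n)}$.
\end{proof}

\section{Conclusion}

Over any field, the Euclidean remainder can be computed, and even accumulated,
with a constant number of registers and read-only inputs, within a constant
factor of the classical fast bound $\frac mn\M(n)$ for $m\ge n$. This answers
the question of Dumas and Grenet. The gain comes from Section~\ref{sec:over},
where two half-size multiplications by $a$ become one multiplication by $a^2$,
and from the fact that $a^{\pm2^j}$ can be accumulated with $\bigO{2^{2j/3}}$
products.

We have not implemented these algorithms or tried to reduce their constants.
Each use of Lemma~\ref{lem:diff} doubles a cost, and arrays are cut into many
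segments in order to find cells to borrow. We therefore expect the algorithms
of~\cite{DG} to remain faster at practical sizes, and a variant with small
constants is still to be found. It would also be interesting to know whether
the same method gives an in-place greatest common divisor in
$\bigO{\M(n)\log n}$ operations.

\end{document}
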